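# Active Pairwise Exploration with Logarithmic Dependence on Cluster Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Active semi-supervised clustering begins by looking for a representative of every cluster. For data from $k$ disjoint balls of uniform density, each of mass at least $1/l$, Basu, Banerjee and Mooney gave a bound of $l$ farthest-first attempts, or $O(kl)$ pairwise queries. This paper presents an algorithm that needs only $\tilde O(k^2\log l)$ pairwise queries, where the tilde hides powers of $\log k$ and one factor $\log\log l$. The guarantee holds in every finite-dimensional normed space, and the balls may touch. Neither the number of queries nor the number of unlabeled points required depends on the dimension or the norm, and the algorithm uses the data only by comparing distances. Lower bounds show that the factors $k^2$ and $\log l$ are each necessary, and that no bound sublinear in $l$ holds in general metric spaces.

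## 1 Introduction

A clustering algorithm can be guided by a user who says whether two points belong together (*must-link*) or apart (*cannot-link*). Such answers are costly, while unlabeled points are cheap. A basic task is therefore to find at least one point of every cluster with few questions. The task is hardest when a tiny cluster lies against a large one.

Basu, Banerjee and Mooney [3] proposed the procedure `Explore` for this task, and analyzed it on $k$ disjoint balls of uniform density, each of probability at least $1/l$. Their main guarantee [3, Appendix A.4] states that farthest-first traversal reaches every ball within $l$ attempts, compared with $l\ln k+O(l)$ for random sampling. Each attempt costs up to $k-1$ queries. Later work obtained logarithmic query bounds by assuming a margin between the clusters [2, 6, 7], by using a stronger oracle [8], or by allowing small clusters next to large ones to be missed [1, 12]. To our knowledge, no dimension-free bound sublinear in $l$ was known for the ball model itself.

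We give such a bound in every normed space. Given enough unlabeled data, in an amount independent of the dimension, our algorithm `Peel` finds all $k$ clusters with probability $1-\delta$ using

$$O\!\left(k^2\,\log k\,\log l\,\log\frac{k\log l}{\delta}\right)$$

pairwise queries. The improvement in $l$ is exponential. The same queries label all but a $1/(4l)$ fraction of the data correctly.

The geometric observation behind the result is that the side of a ball facing *away* from a neighbor is a scaled copy of the side of the neighbor facing *toward* it. Consequently, almost every outsider is more than a diameter away from some sampled members of the cluster. The algorithm has to find these members without knowing the center, the diameter or the size of the cluster.

Section 2 sets out the model and the main theorem. Section 3 describes `Isolate`, which cuts out a single cluster, and Section 4 builds `Peel` from it. Section 5 gives lower bounds, and Sections 6 and 7 discuss earlier work and open questions. The analysis of the ball model is in the Appendix.

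## 2 Active Pairwise Exploration

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, $d\ge1$. Let $B_1,\dots,B_k$, $k\ge 2$, be disjoint open balls of this norm, with centers $c_h$ and radii $r_h$. Their closures may touch. The dataset $\mathcal X$ consists of $n$ independent uniform points of $\bigcup_h B_h$, and the clusters are $\mathcal X_h=\mathcal X\cap B_h$. The probability $\pi_h$ of $B_h$ is proportional to $r_h^d$. We assume $\pi_h\ge 1/l$ for all $h$, so $l\ge k$.

A *query* asks a noiseless oracle whether two points of $\mathcal X$ are in the same cluster. The algorithm knows $k$ and $l$, and it can compare distances between data points. It is not given coordinates, the norm or the dimension.

As in [3], a *neighborhood* is a nonempty set of points connected by must-link answers. To *place* a point, we query it against one member of each existing neighborhood. It joins a neighborhood if a must-link is returned, and starts a new one otherwise. This costs at most $k$ queries. Exploration is complete when there are $k$ neighborhoods, every two of them separated by a cannot-link.

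The algorithm takes a failure probability $\delta\in(0,1/2]$, an accuracy $\varepsilon\in(0,1/(4l)]$, and a real number $\beta\in[2,k]$ that trades queries against unlabeled data. Let $A$ be the least power of two with $A\ge 33\beta k$, and put

$$
G=\min\Big\{k,\Big\lceil\log_\beta\frac{4l}{k}\Big\rceil\Big\},\qquad
\Gamma=1024\,kA,\qquad
S=\Big\lceil\log_2\frac{\Gamma^G}{\varepsilon}\Big\rceil,
$$

$$
\tau=\Big\lceil\log_2\frac{100kS}{\delta}\Big\rceil,\qquad
\Lambda=4\ln\frac{40k^2}{\delta}.
$$

Here $G$ bounds the number of phases, and $S$ bounds the number of rounds spent on one cluster. Note that $\Gamma=k^{O(1)}$ and $S=O(\log(1/\varepsilon)+G\log k)$. All implied constants are absolute.

**THEOREM 1.** *The algorithm* `Peel` *asks $O(\beta k^2S\tau)$ queries. If $n\ge\Lambda\Gamma^G/\varepsilon$, it runs in time polynomial in $n$, and with probability at least $1-\delta$ over the data and its own random choices it returns*

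1. *$k$ pairwise cannot-linked neighborhoods, one in each cluster, and*
2. *an assignment of all points to these neighborhoods that is wrong on at most $\varepsilon n$ points.*

Taking $\varepsilon=1/(4l)$ gives the following cases. In each of them $\tau=O(\log(k\log l/\delta))$.

| Setting | Queries | Sufficient $n$ |
|---|---|---|
| $\beta=2$ | $O(k^2\log k\,\log l\cdot\tau)$ | $\min\{l^{O(\log k)},\,k^{O(k)}l\}\log(1/\delta)$ |
| $\beta=\max\{2,k^\eta\}$, $0<\eta\le1$ | $O(\eta^{-1}k^{2+\eta}\log l\cdot\tau)$ | $l^{O(1/\eta)}\log(1/\delta)$ |
| $\beta=2$, $l=O(k)$ | $O(k^2\log k\cdot\tau)$ | $k^{O(1)}\log(1/\delta)$ |

The three rows use, respectively, $G\le\min\{k,O(\log l)\}$, $G\log k=O(\eta^{-1}\log l)$, and $G=O(1)$. For fixed $k$ and $\delta$, the first row gives $O(\log l\,\log\log l)$ queries from $O(l)$ unlabeled points. That many points are needed just for a cluster of mass $1/l$ to appear.

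## 3 Isolation Algorithm

This section is purely combinatorial. We are given a working set $R\subseteq\mathcal X$ and a point $q\in R$. Let $C$ be the part of the cluster of $q$ that lies in $R$. One query against $q$ tests membership in $C$. We want a subset of $R$ that contains all of $C$ and little else.

**Definition.** For $\sigma\ge1$, the set $C$ is *$\sigma$-exposed in $R$* if there is a number $D\ge\operatorname{diam}C$ with the following property. For every integer $s\ge\sigma$ and every $Z\subseteq R\setminus C$ with $|Z|=8As$, there is a set $Y\subseteq C$ with $|Y|\le As$ such that at least $2As^2$ pairs $(y,x)\in Y\times Z$ have $\|x-y\|>D$.

The algorithm does not know $D$. It keeps a set $Q\subseteq C$ of verified members and ranks the points of $R$ by their *eccentricity*

$$\operatorname{ecc}(x)=\max_{y\in Q}\|x-y\| .$$

Let $P_t$ be the set of the $t$ points of smallest eccentricity, with ties broken by a fixed order and $P_t=R$ for $t\ge|R|$. These sets always refer to the current $Q$.

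The algorithm also keeps a window $[a,a+z]$ of ranks. Each round first enlarges $Q$, so that most outsiders move to the end of the ranking, and then halves the window (see Figure 1).

> **Algorithm:** `Isolate`
>
> **Input:** Working set $R$, point $q\in R$, resolution $\sigma$.
>
> **Output:** A set $P\subseteq R$.
>
> **Method:**
>
> **1.** Set $Q\leftarrow\{q\}$ and $a\leftarrow0$. Let $z$ be the least power of two with $z\ge|R|$.
>
> **2.** While $z\ge256A\sigma$, set $s\leftarrow z/(256A)$ and perform steps 2a–2c.
>
> **2a.** `probe`: Repeat the following $2^{22}A\tau$ times.
> - Draw $t$ uniformly from $\{a+1,\dots,a+z\}$.
> - For $y\in P_{a+z}$, let $\rho(y)$ be the $s$-th largest distance from $y$ to the points of $P_t$, or $0$ if $|P_t|<s$.
> - Let $W$ be the $2z$ points of $P_{a+z}$ with largest $\rho$, or all of $P_{a+z}$ if it has fewer.
> - Query a uniform point of $W$ against $q$. Add it to $Q$ if the answer is must-link.
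>
> **2b.** `locate`: For $j=1,\dots,8$, let block $j$ be $P_{a+jz/8}\setminus P_{a+(j-1)z/8}$. Query $\tau$ independent uniform points of each nonempty block against $q$. Let $J$ be the last block that gives a must-link, or $0$ if none does.
>
> **2c.** Set $a\leftarrow a+\max\{J-2,0\}\,z/8$, and then $z\leftarrow z/2$.
>
> **3.** Return $P_{a+z}$.

Figure 1: Algorithm `Isolate`

**LEMMA 1.** *Let $1\le\sigma\le n$. Then* `Isolate` *performs at most $\log_2(n/\sigma)$ rounds, each with $O(A\tau)$ queries. If $C$ is $\sigma$-exposed in $R$, then with probability at least $1-24\cdot2^{-\tau}\log_2(n/\sigma)$ its output satisfies*

$$C\subseteq P\qquad\text{and}\qquad|P\setminus C|<256A\sigma .$$

*Proof.* The width $z$ starts below $2n$, is halved in every round, and is at least $256A\sigma$ when a round begins. This gives the first claim. Within a round, $s$ is a power of two with $s\ge\sigma\ge1$, so it is an integer.

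Suppose that $C$ is $\sigma$-exposed with threshold $D$. Define

$$m=|C|,\qquad L=\{x\in R:\operatorname{ecc}(x)\le D\},\qquad\lambda=|L| .$$

At all times $L=P_\lambda$. Since $Q\subseteq C$ and $\operatorname{diam}C\le D$, we have $C\subseteq L$. Adding points to $Q$ can only shrink $L$. We show that each round preserves the invariant

$$a\le m\le\lambda\le a+z, \tag{3.1}$$

except with probability $24\cdot2^{-\tau}$. The invariant holds initially. At termination it gives $C\subseteq L\subseteq P_{a+z}$ and $|P_{a+z}\setminus C|\le z<256A\sigma$, as required.

*One probe.* Condition on the state before a probe, and suppose that (3.1) holds and $\lambda-m>z/16$. Put $u=z/32=8As$. The $u$ integers $t$ with $m+u<t\le m+2u$ all lie in $\{a+1,\dots,a+z\}$, so one of them is drawn with probability $1/32$. Fix such a $t$. Then $t<\lambda$, so $P_t\subseteq L$. Also $|P_t\setminus C|\ge t-m>u$.

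Let $\deg(y)$ be the number of points of $P_t$ at distance more than $D$ from $y$. We claim that

$$\sum_{y\in W\cap C}\deg(y)\ \ge\ As^2 . \tag{3.2}$$

Let $H=\{y\in P_{a+z}:\deg(y)\ge s\}$. This is exactly the set of $y\in P_{a+z}$ with $\rho(y)>D$. So, whatever the value of $D$, either $H\subseteq W$ or $W$ is a proper subset of $H$.

- Suppose $H\subseteq W$. Choose $Z\subseteq P_t\setminus C$ of size $8As$, and let $Y\subseteq C\subseteq P_{a+z}$ be given by the definition. The degrees of the points of $Y$ sum to at least $2As^2$. The points of $Y\setminus H$ contribute at most $|Y|s\le As^2$. The remaining points lie in $W\cap C$, which proves (3.2).
- Suppose $W$ is a proper subset of $H$. Then $|W|=2z$. By (3.1), $|P_{a+z}\setminus C|\le z$, so $|W\cap C|\ge z$. The sum in (3.2) is therefore at least $zs\ge As^2$.

If a point $y\in W\cap C$ is queried, it joins $Q$, and at least $\deg(y)$ points leave $L$. Since $|W|\le2z$ and $z=256As$, the expected decrease of $\lambda$ is at least

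$$\frac1{32}\cdot\frac{As^2}{2z}=\frac{z}{2^{22}A}. \tag{3.3}$$

*All probes of a round.* Let $\Psi=\lambda-m$ if $\lambda-m>z/16$, and $\Psi=0$ otherwise. Probes preserve (3.1), so $\Psi\le z$. Once $\Psi$ is zero, it stays zero. By (3.3), each probe multiplies the expectation of $\Psi$ by at most $1-1/(2^{22}A)$. After step 2a this expectation is at most $ze^{-\tau}$. By Markov's inequality, except with probability $16e^{-\tau}$,

$$\lambda-m\le z/16 . \tag{3.4}$$

*Halving the window.* Assume (3.4). Call block $j$ *full* if $a+jz/8\le\lambda$. A full block consists of $z/8$ points of $L$, at least half of which are in $C$. Hence, except with probability $8\cdot2^{-\tau}$, every full block gives a must-link. Assume this too.

If $J<8$, then block $J+1$ is not full, so $\lambda\le a+(J+1)z/8$. If $J=8$, the same inequality follows from (3.1). The new right endpoint is at least $a+(J+2)z/8$, so it is at least $\lambda$.

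If $J\ge1$, then block $J$ meets $C\subseteq P_\lambda$, so $\lambda>a+(J-1)z/8$. By (3.4), $m>a+(J-2)z/8$. Since also $m\ge a$, the new left endpoint is at most $m$ in all cases. Thus (3.1) is preserved, except with probability $16e^{-\tau}+8\cdot2^{-\tau}\le24\cdot2^{-\tau}$. ∎

## 4 Active Learning Algorithm

The algorithm `Peel` (Figure 2) works in phases. Each phase finds the clusters that are large relative to the working set, isolates them, and deletes them. A rare cluster is found once the larger ones are gone.

> **Algorithm:** `Peel`
>
> **Input:** Dataset $\mathcal X$, pairwise oracle, parameters $k,l,\delta,\varepsilon,\beta$.
>
> **Output:** Neighborhoods, and an assignment of the points to them.
>
> **Method:**
>
> **1.** Set $R\leftarrow\mathcal X$, with no neighborhoods. Let $T=\lceil12\beta k\tau\rceil$ and $\sigma_g=\varepsilon n\,\Gamma^{g-1-G}$.
>
> **2.** For $g=1,\dots,G$, as long as $R\ne\emptyset$, perform steps 2a–2c.
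>
> **2a.** Draw $T$ independent uniform points of $R$ and place each of them.
>
> **2b.** For every unmarked neighborhood that received at least $T/(2\beta k)$ of these draws, mark it, let $q$ be one of those draws, and call `Isolate`$(R,q,\sigma_g)$.
>
> **2c.** Delete from $R$ all the sets returned in step 2b.
>
> **3.** Assign each point to the neighborhood of the first returned set that contains it. Assign any other points arbitrarily.

Figure 2: Algorithm `Peel`

**4.1 Exposure.** Lemma 1 applies because a cluster that holds a $1/(4\beta k)$ fraction of the working set is exposed in it, provided that few points were wrongly deleted earlier. This is the only step that uses the geometry. It rests on a comparison between caps of two balls (Appendix A.1). Each pair of balls needs just one linear functional, so the comparison passes to the sample at no cost in the dimension (Appendix A.2).

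**4.2 Deletion.** A returned set contains all that remains of its own cluster, so a deleted cluster leaves nothing behind. It may also contain a few points of other clusters, and these might be the very points needed to expose those clusters later. For this reason the resolution $\sigma_g$ grows by the factor $\Gamma$ from phase to phase. A larger $\beta$ means fewer phases, and hence less unlabeled data. Appendix A.3 carries out this accounting and proves Theorem 1.

## 5 Lower Bounds

The following bounds hold for every $n$, even if the algorithm is told the space and the positions of the points. In parts (b)–(d), an algorithm *succeeds* if it outputs exactly one point of each cluster. It must succeed with probability at least $1/2$ on every instance, within a fixed budget of queries or attempts.

**THEOREM 2.**

*(a) Obtaining $k$ pairwise cannot-linked neighborhoods takes at least $\binom k2$ queries.*

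*(b) On the real line, for $k\ge3$ and $l\ge2k$, every algorithm needs at least $\lfloor k/3\rfloor\log_2(l/k)-1$ queries.*

*(c) In the same setting, an algorithm that tries points in an order independent of the answers, and outputs only points it has tried, needs at least $l/10$ attempts.*

*(d) On a circle with the arc-length metric, for $k=2$ and integer $l\ge3$, every algorithm needs at least $l/4-1$ queries.*

The proof is in Appendix A.4. By (a), Theorem 1 is optimal up to a factor $O(\log^2k)$ when $l=O(k)$ and $\delta$ is constant. By (b), it is optimal up to a factor $O(\log\log l)$ for fixed $k\ge3$ and $\delta$. Part (c) covers farthest-first traversal, so no sharper analysis of `Explore` could give our bound. Part (d) explains why we work in normed spaces, although [3] speaks of arbitrary metric spaces: in that generality, a bound sublinear in $l$ is false.

## 6 Related Work

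The model and the exploration task come from Basu et al. [3]. We use their bound only as a benchmark, and its probability-one form needs a qualification. Take the four unit intervals that make up $[0,4]$, so that $l=4$. A traversal started at $x\in(0.8,1)$ goes on to $4$, $(4+x)/2$ and $0$, and so misses the second interval in its first four attempts.

The closest algorithm is that of Ashtiani et al. [2]. For Euclidean center-based clusterings with margin $\gamma>1$, they achieve exact recovery with $O(k\log n+k^2\log(k/\delta)/(\gamma-1)^4)$ queries. The outline of sampling a large cluster, searching a ranking for its boundary, and deleting it is theirs. They rank by distance to an estimated mean, and this is where the margin is needed.

Bressan et al. [6, 7] allow more general shapes and metrics, again under a margin, with bounds that are exponential in the dimension or depend on packing numbers. For touching balls, these margins and the margin of [2] degenerate as $n$ grows. Bressan et al. [8] avoid the exponential dependence by adding seed queries, in which the oracle itself supplies a point of a requested class. All these papers recover the clusters exactly and make no distributional assumption, so Theorem 1 does not subsume them.

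Ailon et al. [1] and Li et al. [12] need no margin. Their guarantees concern squared-distance cost, and allow a small cluster next to a large one to go undiscovered. He and Carbonell [10] detect rare classes through local differences in density, whereas here all clusters have the same density. Recovery without queries in Euclidean ball models has been studied under separation conditions, for example by Del Pia and Ma [9]. Generic learning bounds do not give a dimension-free result either: the balls of a norm can even have infinite VC dimension [4].

In `Isolate`, the cluster is an independent set in the graph of pairs at distance more than $D$. Enclosing an independent set by deleting the neighbors of a few of its high-degree vertices is the container idea of Kleitman and Winston [11], which Blais and Seth [5] use in property testing. The ingredients we add are the cap comparison that supplies the high degrees, and a way to find such vertices by queries when both the threshold $D$ and the size of the set are unknown.

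## 7 Conclusions and Future Work

In every finite-dimensional normed space, $k$ disjoint uniform balls can be discovered with $\tilde O(k^2\log l)$ pairwise queries, without a margin and without dependence on the dimension. This improves on $O(kl)$ once $l/k$ exceeds a polylogarithmic function of $k$. The result is theoretical: we have not optimized the constants or run experiments.

Two questions remain open. First, our lower bounds combine to $\Omega(k^2+k\log(l/k))$, so they match the upper bound, up to the stated logarithms, in each parameter separately but not jointly. Second, with polynomially many unlabeled points we obtain $k^{2+\eta}$ in place of $k^2$, and we do not know whether this trade-off is necessary.

## A Appendix

We use the following standard Chernoff bounds for a binomial variable $N$. If $\mathbb EN\ge\mu$, then $\Pr(N\le\mu/2)\le e^{-\mu/8}$. If $\mathbb EN\le\mu$, then $\Pr(N\ge2\mu)\le e^{-\mu/3}$. Throughout, put

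$$\alpha_{ij}=\max\{1,\pi_j/\pi_i\}.$$

### A.1 Comparison of caps

Fix an ordered pair $i\ne j$. Disjointness gives $\|c_j-c_i\|\ge r_i+r_j$. Choose a linear functional $f$ of dual norm one with $f(c_j-c_i)=\|c_j-c_i\|$. For $h\in\{i,j\}$, define the *depth* of $x\in B_h$ by

$$\phi_h(x)=f(x-c_h)+r_h\in[0,2r_h].$$

Thus depth in $B_j$ is measured from the side facing $B_i$, and depth in $B_i$ from the side facing away from $B_j$. Let $V_h(\theta)$ be the probability that a data point lies in $B_h$ at depth at most $\theta$.

**LEMMA 2.** *(a) If $y\in B_i$, $x\in B_j$ and $\phi_j(x)>\phi_i(y)$, then $\|x-y\|>2r_i$.*

*(b) $V_j(\theta)\le\alpha_{ij}V_i(\theta)$ for all $\theta\ge0$.*

*Proof.* For (a),

$$\|x-y\|\ge f(x-y)=\phi_j(x)-\phi_i(y)+f(c_j-c_i)+r_i-r_j\ge\phi_j(x)-\phi_i(y)+2r_i .$$

For (b), let $K$ be the closed unit ball. Choose $p\in K$ with $f(p)=-1$, and put $K_0=K-p$. This is a convex set containing the origin. Up to a null set, the part of $B_h$ at depth at most $\theta$ is the translate by $c_h+r_hp$ of

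$$E_h=r_hK_0\cap\{v:f(v)\le\theta\}.$$

If $r_j\le r_i$, then $r_jK_0\subseteq r_iK_0$, so $E_j\subseteq E_i$. If $r_j>r_i$, then $(r_i/r_j)E_j\subseteq E_i$, so

$$\operatorname{vol}E_j\le(r_j/r_i)^d\operatorname{vol}E_i=(\pi_j/\pi_i)\operatorname{vol}E_i .$$

Both balls have the same density, so (b) follows. ∎

### A.2 Analysis of the random sample

Call the dataset *regular* if both of the following hold.

- **(R1)** $n\pi_h/2\le|\mathcal X_h|\le2n\pi_h$ for all $h$.
- **(R2)** For all $i\ne j$ and every integer $s$ with $\Lambda\le s\le n\pi_i/2$, there is a set $Y_{ij}(s)\subseteq\mathcal X_i$ of size $s$ such that all but at most $4\alpha_{ij}s$ points of $\mathcal X_j$ are at distance more than $2r_i$ from every point of $Y_{ij}(s)$.

**LEMMA 3.** *If $n\ge4l\Lambda$, the dataset is regular with probability at least $1-\delta/4$.*

*Proof.* Since $n\pi_h\ge4\Lambda$, condition (R1) fails for a given $h$ with probability at most $2e^{-\Lambda/2}$.

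Fix $i,j,s$ as in (R2). Hyperplanes are null sets, so $V_i$ increases continuously from $0$ to $\pi_i$. Choose $\theta$ with $nV_i(\theta)=2s$. Except with probability $e^{-s/4}$, at least $s$ points of $\mathcal X_i$ have depth at most $\theta$. Let $Y_{ij}(s)$ be any $s$ of them.

By Lemma 2(b), $nV_j(\theta)\le2\alpha_{ij}s$. So, except with probability $e^{-2s/3}$, at most $4\alpha_{ij}s$ points of $\mathcal X_j$ have depth at most $\theta$. By Lemma 2(a), all other points of $\mathcal X_j$ are at distance more than $2r_i$ from every point of $Y_{ij}(s)$.

Since $\sum_{s\ge\Lambda}2e^{-s/4}\le10e^{-\Lambda/4}$, the total failure probability is at most

$$10k(k-1)e^{-\Lambda/4}+2ke^{-\Lambda/2}\le10k^2e^{-\Lambda/4}=\delta/4 .\qquad∎$$

### A.3 Analysis of `Peel`

*Proof of Theorem 1.*

**Cost.** There are never more than $k$ neighborhoods, and each is marked at most once. So there are at most $k$ calls to `Isolate`. Each has at most $\log_2(n/\sigma_1)\le S$ rounds, for a total of $O(kSA\tau)$ queries. Step 2a uses at most $GTk$ queries. Since $G\le S$ and $A<66\beta k$, both totals are $O(\beta k^2S\tau)$.

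The assumption on $n$ gives $\sigma_1\ge\Lambda\ge1$ and $n\ge4l\Lambda$. It also makes the number of queries polynomial in $n$. Between queries the algorithm only sorts distances and samples, so its running time is polynomial.

**Invariants.** Fix a regular dataset. Call a cluster marked when its neighborhood is marked, and let $U$ be the set of indices of the other clusters, whether discovered or not. The *excess* of a call for cluster $h$ that returns $P$ is $|P\setminus\mathcal X_h|$. We show that, outside the failure events listed below, the following hold at the start of each phase $g$, and also after the last phase with $g$ increased by one:

- **(I1)** $R\subseteq\bigcup_{h\in U}\mathcal X_h$.
- **(I2)** The total excess of all calls so far is at most $\sigma_g/2$.
- **(I3)** $|R|\le n\beta^{1-g}$.

They hold for $g=1$. Assume them at the start of phase $g\le G$. A deleted point of an unmarked cluster counts toward the excess, so each unmarked cluster has lost at most $\sigma_g/2$ points. Since $\sigma_g\le\varepsilon n\le n/(4l)$, condition (R1) gives

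$$|R\cap\mathcal X_h|\ \ge\ \frac{n\pi_h}{4}\ \ge\ \frac n{4l}\qquad(h\in U). \tag{A.1}$$

In particular, $R$ is empty only if $U$ is empty.

**Which clusters are marked.** For $h\in U$, let $p_h=|R\cap\mathcal X_h|/|R|$. If $p_h\ge1/(\beta k)$, cluster $h$ receives fewer than $T/(2\beta k)$ draws with probability at most $e^{-T/(8\beta k)}\le e^{-\tau}$. If $p_h<1/(4\beta k)$, it receives at least that many with probability at most $e^{-T/(12\beta k)}\le e^{-\tau}$. So, except with probability $ke^{-\tau}$,

$$p_h\ge\frac1{\beta k}\ \Longrightarrow\ h\text{ is marked in this phase}\ \Longrightarrow\ p_h\ge\frac1{4\beta k}. \tag{A.2}$$

Assume (A.2).

**Marked clusters are exposed.** Let $i$ be marked in this phase, and put $C=R\cap\mathcal X_i$. By (A.2) and (R1),

$$|R|\le8\beta k\,n\pi_i . \tag{A.3}$$

Summing (A.1) over $U$ gives $\sum_{j\in U}\pi_j\le4|R|/n\le32\beta k\pi_i$. Therefore

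$$\sum_{j\in U\setminus\{i\}}\alpha_{ij}\le k+32\beta k\le A . \tag{A.4}$$

We show that $C$ is $\sigma_g$-exposed in $R$ with $D=2r_i$. Let $s\ge\sigma_g$ be an integer, and let $Z\subseteq R\setminus C$ have size $8As$. Then $s\ge\Lambda$, and (A.3) gives $s\le|R|/(8A)\le n\pi_i/2$. So (R2) applies. Put

$$Y=R\cap\bigcup_{j\in U\setminus\{i\}}Y_{ij}(s).$$

Then $Y\subseteq C$ and $|Y|\le ks\le As$.

By (I1), every point of $Z$ belongs to some $\mathcal X_j$ with $j\in U\setminus\{i\}$. By (R2) and (A.4), at most $4As$ points of $Z$ are exceptions in (R2). Each of the others, of which there are at least $4As$, is at distance more than $D$ from every point of some $Y_{ij}(s)$. At most $\sigma_g/2\le s/2$ points of that set have been deleted, so at least $s/2$ of them lie in $Y$. This gives at least $2As^2$ pairs, as required.

**The invariants are preserved.** By Lemma 1, except with probability $24S2^{-\tau}$, the call for cluster $i$ returns a superset of $R\cap\mathcal X_i$ with excess less than $256A\sigma_g$. Assume this for every call of the phase.

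All remaining points of the newly marked clusters are deleted, so (I1) is preserved. The total excess becomes at most

$$\sigma_g/2+256kA\sigma_g\le512kA\sigma_g=\sigma_{g+1}/2,$$

which is (I2). By (A.2), each cluster that is still unmarked had fewer than $|R|/(\beta k)$ points in $R$. So $R$ shrinks by a factor of at least $\beta$, which is (I3).

**Every cluster is found.** While $U$ is nonempty, some $h\in U$ has $p_h\ge1/k$, so every phase marks a cluster. This settles the case $G=k$. Otherwise $\beta^G\ge4l/k$. If phase $G$ is reached, (I3) gives $|R|\le\beta kn/(4l)$. By (A.1), every $h\in U$ then has $p_h\ge1/(\beta k)$, and is marked in that phase.

In both cases $U$ ends empty. So there is a neighborhood in every cluster, and the placing rule has produced a cannot-link between every two of them.

By (I1), $R$ also ends empty, so every point lies in a returned set. A wrongly assigned point counts toward the excess. By (I2), there are at most $\sigma_{G+1}/2\le\varepsilon n$ such points.

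**Failure probability.** Each of the bounds above holds conditionally on a regular dataset and any history without an earlier failure. Adding them to the bound of Lemma 3 gives

$$\frac\delta4+Gke^{-\tau}+24kS\,2^{-\tau}\le\frac\delta4+25kS\,2^{-\tau}\le\frac\delta2 .\qquad∎$$

### A.4 Analysis of the lower bounds

*Proof of Theorem 2.* (a) Suppose no query joins cluster $i$ to cluster $j$. Then merging these two clusters is consistent with every answer, so the answers do not cannot-link them. Each query serves at most one pair of clusters.

(b) Let $p=\lfloor k/3\rfloor$ and $M=\lceil l/k\rceil$. Take $p$ disjoint segments, each made of $M+2$ unit cells. In each segment, choose one of the $M$ inner cells uniformly and independently. That cell and the parts of the segment to its left and right form three balls. Add $k-3p$ fixed unit intervals elsewhere. The total length is at most $pl/k+k\le l$, so every ball has mass at least $1/l$.

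The distribution of $\mathcal X$ does not depend on the chosen cells. Fix $\mathcal X$ and the random bits of the algorithm. With a budget of $b$ queries, there are at most $2^b$ possible outputs. A successful output has three points in each segment, and the middle one identifies the chosen cell. So each output succeeds for at most one of the $M^p$ choices. The average success probability is at most $2^b/M^p$, which proves (b).

(c) Use the same instances, and again fix $\mathcal X$ and the random bits. The first $b$ points tried are then fixed, and some segment contains at most $b/p$ of them. Its chosen cell is hit with probability at most $b/(pM)$. Since $p\ge k/5$, success with probability $1/2$ requires $b\ge pM/2\ge l/10$.

(d) Divide a circle of length $l$ into $l$ unit arcs. Let $B_2$ be a uniformly chosen open unit arc, and let $B_1$ be the complementary open arc. Both are metric balls, and $\mathcal X$ is uniform on the circle for every choice.

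Fix $\mathcal X$ and the random bits, and consider the run in which every answer is must-link. With a budget of $b$ queries, this run queries or outputs at most $2b+2$ points. If $B_2$ contains none of them, the algorithm follows this run and fails. So the average success probability is at most $(2b+2)/l$, which proves (d). ∎

## References

[1] N. Ailon, A. Bhattacharya, R. Jaiswal, and A. Kumar. Approximate clustering with same-cluster queries. arXiv:1704.01862, 2017.

[2] H. Ashtiani, S. Kushagra, and S. Ben-David. Clustering with same-cluster queries. In *Advances in Neural Information Processing Systems 29*, 2016. arXiv:1606.02404.

[3] S. Basu, A. Banerjee, and R. J. Mooney. Active semi-supervision for pairwise constrained clustering. In *Proc. of the SIAM Intl. Conf. on Data Mining*, pages 333–344, 2004.

[4] G. Bhusal, D. Do, E. Merkurjev, K. Miller, and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.

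[5] E. Blais and C. Seth. New graph and hypergraph container lemmas with applications in property testing. arXiv:2403.18777, 2024.

[6] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. Exact recovery of mangled clusters with same-cluster queries. arXiv:2006.04675, 2020.

[7] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. On margin-based cluster recovery with oracle queries. arXiv:2106.04913, 2021.

[8] M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice, and M. Thiessen. Active learning of classifiers with label and seed queries. arXiv:2209.03996, 2022.

[9] A. Del Pia and M. Ma. K-median: exact recovery in the extended stochastic ball model. arXiv:2109.02547, 2021.

[10] J. He and J. Carbonell. Nearest-neighbor-based active learning for rare category detection. In *Advances in Neural Information Processing Systems 20*, pages 633–640, 2007.

[11] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

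[12] Y. Li, Y. Song, and Q. Zhang. Learning to cluster via same-cluster queries. arXiv:2108.07383, 2021.
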